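# The Minimax Cost of Future and History Proxies in Off-Policy Evaluation for POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Future-dependent value functions remove the curse of horizon from off-policy evaluation (OPE) in partially observable MDPs (POMDPs), but they introduce a cost of their own. With $N_F$ possible futures and $N_H$ possible histories, the known error bounds scale as $\sqrt{(N_F+N_H)/n}$, and both counts are exponential in the window lengths. We determine the optimal exponents of $N_F$ and $N_H$. Under the original $L_2$ coverage condition, the term $N_H$ can be lowered to $N_F^{1/4}N_H^{3/4}$ and no further, while the exponent of the term $N_F$ cannot be lowered at all. Under bounded history weights, both terms can be lowered, and OPE has the sample complexity of testing whether the future is independent of the history. A semidefinite program attains the upper bounds. The lower bounds hold for every estimator, for memoryless policies, and for data consisting of whole trajectories.

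## 1 Introduction

OPE estimates the value of one policy from data collected by another. In a POMDP, importance sampling has variance exponential in the horizon. Uehara et al. [1] avoid this by using two observable windows in place of the latent state. A future window $F$ is the input of a value function, and a history window $H$ is an instrument for its Bellman equation.

Their error bound has the form $\sqrt{d/n}$, where $d$ is the log-cardinality of the value and critic classes. For tabular classes, $d$ is $N_F+N_H$ up to logarithms, as it is in the later bounds of Zhang and Jiang [2]. The authors of [1, Section 5] point out the resulting tension: longer windows make the assumptions more plausible, but $d$ grows exponentially with them.

This paper asks how much of that growth is necessary. Let $N_{\max}$ and $N_{\min}$ be the larger and smaller of $N_F,N_H$, and define

$$
d_H=N_F^{1/4}N_H^{1/2}\min\{n,N_H\}^{1/4},\qquad
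d_\infty=\sqrt{N_FN_H\max\{1,N_{\max}/n\}} .
$$

Our contributions are the following.

- Under the $L_2$ coverage condition of [1], we replace $d=N_F+N_H$ by $N_F+d_H$. When the history is the longer window, a policy can be evaluated before most histories have been seen once.
- We show that both terms have optimal exponents. The term $d_H$ is necessary up to logarithms. The term $N_F$ is necessary up to $N_F^{o(1)}$, even with two-step histories. Futures are therefore more expensive than histories.
- Under the bounded history weights of [2], the optimal $d$ is $d_\infty$, which is symmetric in the two windows. Here our bounds also match in the horizon, the coverage coefficient and the range of the value function, up to logarithms.

### 1.1 Related Literature

**OPE in POMDPs.** The closest upper bounds are [1, 2]. The model-based bounds of [3] pay for the log-cardinality of a model class. Existing lower bounds concern problems with only mixing and action overlap [4], model-free evaluation of history-dependent targets [3], or history-dependent logging [5, 6]. Ours hold for memoryless policies under the conditions that make the method of [1] succeed. Hiding a latent state behind a large alphabet is an idea from the lower bounds [7, 8] for MDPs without Bellman completeness.

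**Distribution testing.** The inequality $d_\infty/n\le\varepsilon^2$ is equivalent to

$$
n\ge\max\{\sqrt{N_FN_H}/\varepsilon^2,\ N_{\max}^{2/3}N_{\min}^{1/3}/\varepsilon^{4/3}\}.
$$

This is the sample complexity of independence testing in total variation [9]. For $N_H\ge N_F$, the inequality $d_H/n\le\varepsilon^2$ gives that of testing mutual information at level $\varepsilon^2$ [10]. These testing results do not imply ours, since we need two indistinguishable POMDPs that both satisfy the OPE assumptions. The analogy also fails for long futures under $L_2$ coverage, where OPE needs nearly linear sample size. From this literature we borrow normalized collision statistics [11], heavy decoy elements [9, 12], and moment matching for Poisson mixtures [13].

**Instruments and synchronization.** Deleting diagonal terms is the classical remedy for many-instrument bias [14]. Our use of Grothendieck's inequality to analyze a relaxation follows [15]. One lower bound uses information percolation [16, 17].

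## 2 Preliminaries

**Model setup.** We use the discounted POMDP of [1], with finite spaces and no bound on the number of latent states. Rewards lie in $[-1,1]$ and may be random given the state and action. The behavior policy $\pi^b$ and evaluation policy $\pi^e$ are known and memoryless, with $\mu=\pi^e(A\mid O)/\pi^b(A\mid O)\le C_\mu$. The target is $J=\mathbb E_{\pi^e}\sum_t\gamma^tR_t$. The normalized discounted latent occupancy of $\pi^e$ is $d^e$.

**Offline data.** As in [1], we observe $n\ge2$ independent tuples $(H,O,A,R,F')$ from the stationary behavior process. Here

$$
H=(O_{t-M_H:t-1},A_{t-M_H:t-1}),\qquad F=(O_{t:t+M_F-1},A_{t:t+M_F-2}),
$$

and $F'$ is the future at time $t+1$. The law $\nu_F$ of the initial future under $\pi^b$ is known. All futures and histories that can occur lie in known sets of sizes $N_F$ and $N_H$.

**Notation.** For a function $q$ of the future, define

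$$
\mathcal T^Sq(s)=\mathbb E[\mu\{R+\gamma q(F')\}-q(F)\mid S=s],\qquad
\mathcal Tq(H)=\mathbb E[\mathcal T^Sq(S)\mid H].
$$

Then $\mathcal Tq(H)$ is the conditional mean of the same residual given $H$. Telescoping gives the identity used in [1]:

$$
(1-\gamma)\{J-\mathbb E_{\nu_F}q\}=\mathbb E_{d^e}[\mathcal T^Sq]. \tag{1}
$$

Fix $B,K\ge1$ and let $\mathcal Q=\{q:\|q\|_\infty\le B\}$. The letters $c,C$ denote positive constants that may change from line to line.

**Assumption 1 (Observability).** Some $g\in\mathcal Q$ satisfies $\mathbb E[g(F)\mid S]=V^{\pi^e}(S)$. In particular $\mathcal Tg=0$ and $\mathbb E_{\nu_F}g=J$.

**Assumption 2 ($L_2$ coverage).** Every $q\in\mathcal Q$ satisfies $\mathbb E_{d^e}[(\mathcal T^Sq)^2]\le K^2\,\mathbb E[(\mathcal Tq)^2]$.

**Assumption 3 (Bounded history weight).** Some $w$ with $\|w\|_\infty\le K$ satisfies $\mathbb E[w(H)\mathcal Tq(H)]=\mathbb E_{d^e}[\mathcal T^Sq]$ for all $q\in\mathcal Q$.

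Assumption 2 is the inequality used to prove [1, Theorem 3]. The invertibility and overlap conditions of that theorem imply it with $K=\mathrm{IV}_1\cdot\mathrm{Dr}$. Assumption 3 asks for a bounded effective history weight in the sense of [2].

## 3 Estimation via Jackknifed Bellman Residuals

With an unconstrained tabular critic, the objective of [1] is proportional to

$$
\sum_h\frac1{n_h}\Big(\sum_{i:H_i=h}\text{residual}_i\Big)^2,
$$

where $n_h$ counts the occurrences of $h$. Its diagonal terms are biased. We delete them and solve a convex relaxation of the resulting problem.

**Algorithm 1.** The input is pairs $(X_i,Z_i)\in[N]\times\mathbb R^p$, $i\le n$. With $n_x=\#\{i:X_i=x\}$, form

$$
\hat A=\sum_{x:n_x\ge2}\frac1{n_x}\sum_{i\ne j:\,X_i=X_j=x}Z_iZ_j^\top .
$$

Minimize $\langle\hat A,U\rangle$ over $U\succeq0$ with $U_{kk}\le1$ for all $k$ and $U_{pp}=1$. Return the last column $\hat u$ of a minimizer.

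**Lemma 1.** Let the pairs be i.i.d. with $\|Z\|_1\le1$. Suppose $\mathbb E[Z^\top u^*\mid X]=0$ for some $u^*\in[-1,1]^p$ with $u_p^*=1$. Put

$$
\rho(x)=\mathbb E[Z\mid X=x]^\top\hat u,\qquad \Gamma=p+\sqrt{p\min\{n,N\}},\qquad \iota=\log(3n/\delta).
$$

With probability at least $1-\delta$,

$$
\mathbb E\rho(X)^2\le C\iota\,\frac{\Gamma+\sqrt{N\Gamma}}n,\qquad
(\mathbb E|\rho(X)|)^2\le C\iota\,\Gamma\Big(\frac1n+\frac N{n^2}\Big).
$$

We apply the algorithm in two ways. Below, $e_F$ and $e_H$ are one-hot vectors.

**Value estimator.** Take $X=H$ and $Z=(B(\gamma\mu e_{F'}-e_F),\ \mu R)/(3C_\mu B)$. Write $\hat u=(\hat q/B,1)$ and return $\mathbb E_{\nu_F}\hat q$.

**Weight estimator.** For each tuple, draw $F_0\sim\nu_F$ and choose $(X,C_\mu KZ)$ uniformly from

$$
\big(F,(Ke_H,0)\big),\qquad \big(F',(-\gamma\mu Ke_H,0)\big),\qquad \big(F_0,(0,\gamma-1)\big).
$$

Write $\hat u=(\hat w/K,1)$ and return the sample mean of $\hat w(H)\mu R/(1-\gamma)$.

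## 4 Finite Sample Results

**Theorem 1 (Upper bounds).** Suppose Assumption 1 holds. With probability at least $1-\delta$,

$$
|\hat J-J|\le\frac{C\,C_\mu BK}{1-\gamma}\sqrt{\frac{d\log(3n/\delta)}n}
$$

in each of the following cases.

- **(a)** Assumption 2 holds, $d=N_F+d_H$, and $\hat J$ is the value estimator.
- **(b)** Assumption 3 holds, $d=d_\infty$, and $\hat J$ is the value estimator if $N_F\le N_H$ and the weight estimator otherwise.

**Theorem 2 (Lower bounds).** Fix $\eta>0$. There are constants $C_0,C$, depending on $\eta$ only in part (c), with the following property. Let $m\ge2$, $M_F\ge4$, $M_H\ge2$ and $L=\lceil C_0(M_F+M_H+\log n)\rceil$. Suppose

$$
(1-\gamma)^{-1}\ge L,\qquad B\ge C_0(1-\gamma)^{-1},\qquad K\ge C_0L^2 .
$$

For each case below there is a family of POMDPs with two actions, at most $CmL^2$ observations, common policies and $\nu_F$, and

$$
\mu\le2,\qquad N_F\le CL^6m^{M_F},\qquad N_H\le CL^6m^{M_H},
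$$

such that every estimator, on some member of the family, satisfies

$$
\Pr\Big(|\hat J-J|\ge\frac{\Delta}{(mL)^C(1-\gamma)}\Big)\ge\frac13 .
$$

- **(a)** Assumptions 1, 2 and 3 hold, and $\Delta=\min\{1,BK\sqrt{d_\infty/n}\}$.
- **(b)** Assumptions 1 and 2 hold, and $\Delta=\min\{1,K\sqrt{d_H/n}\}$.
- **(c)** Assumptions 1 and 2 hold, and $\Delta=N_F^{-\eta}\min\{1,K\sqrt{N_F/n}\}$.

In $\Delta$, the counts are evaluated at $N_F=m^{M_F}$ and $N_H=m^{M_H}$. The estimator may use any fixed design of independent behavior trajectories of total length at most $nL$, each started from the initial or the stationary law. This includes $n$ tuples.

Take $m=2$, so that $L$ is logarithmic in $nN_FN_H$. Part (a) then matches Theorem 1(b) up to logarithms in all of $n,N_F,N_H,B,K$ and $\gamma$. Parts (b) and (c) match Theorem 1(a) up to logarithms, the factor $N_F^\eta$, and the factor $B$, which can itself be logarithmic. Taking long windows and then large $m$ shows that the exponents remain optimal if $N_F,N_H$ count all observation-action strings.

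**Remark 1 (Window lengths).** With $N_F=m^{M_F}$ and $N_H=m^{M_H}$, the sample size at which $d/n$ reaches one is $m^{E}$, with $E$ as follows.

| Setting | Exponent $E$ |
|---|---|
| Bounds of [1, 2] | $\max\{M_F,M_H\}$ |
| Optimal under $L_2$ coverage | $\max\{M_F,\ (M_F+2M_H)/3\}$ |
| Optimal under bounded weights | $\max\{(2M_F+M_H)/3,\ (M_F+2M_H)/3\}$ |

**Remark 2 (The two coverage conditions differ polynomially).** Let $M_H=2$ and $n=N_F^{0.9}$, with $B$, $K$ and the horizon polylogarithmic. Bounded weights allow error $\tilde O(N_F^{-0.175})$. Under $L_2$ coverage the minimax error decays more slowly than every power of $N_F$.

**Remark 3 (Separate coefficients).** Theorem 3 of [1] bounds $\mathrm{IV}_1$ and $\mathrm{Dr}$ separately, for a value class of the user's choice. Each of our families has a known class, linear in one-hot features and containing $g$, for which both coefficients are $O(K)$, or $O(KN_F^\eta)$ in part (c). The instances therefore meet those hypotheses as well; see Appendix B.5.

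## 5 Hard Instances

All three families share one skeleton. An observation is a *node* together with a symbol in $[m]$. The next node is a known function of the current node and action. Unspecified symbols and actions are fixed, and unspecified rewards are zero.

- **Lock.** There are nodes at levels $1,\dots,L$. Here $\pi^b$ chooses *go* or *exit* uniformly, and $\pi^e$ always chooses *go*. Going advances one level. Going at level $L$ pays a reward in $\{\pm1\}$ and leads to the source lane.
- **Exit lanes.** Exiting at a level leads through that level's lane of $M_F-1$ nodes and then to the hub. The first $M_F-2$ symbols spell an *exit word*, and the last shows a sign $y$.
- **Hub.** This is a chain of nodes at which both policies randomize identically. It selects one of $O(L)$ entry lanes with prescribed probabilities.
- **Entry lanes.** The *source lane* has $M_F+M_H$ nodes and leads to level 1. Its first node is the initial state. Every other entry lane has $M_H$ nodes and leads to a fixed level. Its first $M_H-1$ symbols spell an *entry word*. At its last node, the *door*, both policies choose a uniform action $z\in\{\pm1\}$.

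A lane's symbols are drawn on entering it and stored in the latent state. Inside the lock, the latent state is the level together with a hidden *content*. The content is determined by the entry lane, its word and $z$. It is read exactly once, either on exit or to generate the reward. A *passage* consists of an entry lane, the following stay in the lock, and the exit lane if there is one.

For parts (a) and (b), words encode the content through independent secret codebooks at each level. Information about $J$ can travel from level 1 to level $L$ only through repeated words, and we show that these repetitions fail to percolate.

For part (c), the exit law of the source is a linear combination of exit laws that the behavior policy covers. We hide the coefficients using a cascade of ever rarer contents. Their weights grow, but their second moments stay controlled. Assumption 2 permits such a cascade, whereas Assumption 3 does not.

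## 6 Conclusion

The exponential cost of the windows in [1] is unavoidable, but the known exponent is not always optimal. It can be reduced when the history is the longer window. When the future is longer, it can be reduced under bounded weights and cannot under $L_2$ coverage.

Three limitations remain. We do not determine the dependence on $B$ under $L_2$ coverage or remove the factor $N_F^\eta$. The lower bounds require an effective horizon of at least logarithmic order. They also use many latent states, so they do not preclude better rates for small latent models or under a full-rank invertibility condition.

## A Proof of Section 3

We prove Lemma 1. By Grothendieck's inequality, every real matrix $M$ and feasible $U$ satisfy

$$
|\langle M,U\rangle|\le2\max_{u,v\in\{\pm1\}^p}u^\top Mv. \tag{2}
$$

**First step: control the objective.** Condition on the $X_i$. Put $t_x=\mathbb E[Z\mid X=x]$ and $\xi_i=Z_i-t_{X_i}$. Then $\hat A=A+W+W^\top+E$, where the sums below run over $x$ with $n_x\ge2$:

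$$
A=\sum_x(n_x-1)t_xt_x^\top,\qquad
W=\sum_x\frac{n_x-1}{n_x}\,t_x\sum_{X_i=x}\xi_i^\top,\qquad
E=\sum_x\frac1{n_x}\sum_{i\ne j:\,X_i=X_j=x}\xi_i\xi_j^\top .
$$

Fix sign vectors $u,v$. The contributions of the cells $x$ to $u^\top Ev$ are independent and centered. Each is a product of two $O(1)$-subgaussian variables minus a bounded variable. There are at most $\min\{n,N\}$ of them. Bernstein's inequality, a union bound and (2) give, with probability $1-\delta/3$,

$$
|\langle E,U\rangle|\le C\iota\Gamma\quad\text{for all feasible }U.
$$

The range of $W$ lies in that of $A$, so $W=A^{1/2}G$ with $G=(A^+)^{1/2}W$. For a unit vector $y$, we have $y^\top Gv=\sum_ic_i\xi_i^\top v$ with

$$
\sum_ic_i^2\le y^\top(A^+)^{1/2}A(A^+)^{1/2}y\le1 .
$$

Hoeffding's inequality and a $1/2$-net of the sphere give $\max_v\|Gv\|_2^2\le Cp\iota$ with probability $1-\delta/3$. Applying Cauchy–Schwarz and then (2) to $G^\top G$,

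$$
|\langle W,U\rangle|\le\sqrt{\langle A,U\rangle\langle G^\top G,U\rangle}\le C\sqrt{p\iota\langle A,U\rangle}.
$$

The feasible matrix $U^*=u^*u^{*\top}$ has $\langle A,U^*\rangle=0$. Comparing it with the minimizer $\hat U$ shows that $a=\langle A,\hat U\rangle$ satisfies $a-C\sqrt{p\iota a}\le C\iota\Gamma$. Hence $a\le C\iota\Gamma$. Since $\hat U_{pp}=1$, we have $\hat U\succeq\hat u\hat u^\top$ and $\hat u\in[-1,1]^p$. Therefore

$$
\sum_x(n_x-1)_+\rho(x)^2\le C\iota\Gamma. \tag{3}
$$

**Second step: pass to the population.** For fixed $u\in[-1,1]^p$, let $Y_u=\sum_x(n_x-1)_+(t_x^\top u)^2$. Deleting one sample lowers $Y_u$ by an amount in $[0,1]$, and these amounts sum to at most $2Y_u$. For such functions, [18] gives

$$
\Pr(Y_u\le\mathbb EY_u-t)\le\exp\{-t^2/(4\mathbb EY_u+2t/3)\}.
$$

Both $Y_u$ and its mean are $2n$-Lipschitz in $\|u\|_\infty$. A union bound over a $1/n$-net gives $\mathbb EY_u\le2Y_u+Cp\iota$ for all $u$, with probability $1-\delta/3$.

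Let $\pi_x=\Pr(X=x)$. Then

$$
\mathbb E(n_x-1)_+=\sum_{i=2}^n\pi_x\{1-(1-\pi_x)^{i-1}\}\ge c\min\{n\pi_x,n^2\pi_x^2\}.
$$

Combining this with (3), and using Cauchy–Schwarz for the second sum,

$$
\sum_{\pi_x\ge1/n}\pi_x\rho(x)^2\le\frac{C\iota\Gamma}n,\qquad
\sum_{\pi_x<1/n}\pi_x|\rho(x)|\le\frac{\sqrt{CN\iota\Gamma}}n .
$$

Both claims follow, using $|\rho|\le1$ for the first and Jensen's inequality for the second. ∎

## B Proof of Section 4

### B.1 Proof of Theorem 1

For the value estimator, Lemma 1 applies with $u^*=(g/B,1)$, $p=N_F+1$ and $N=N_H$. Here $\mathcal T\hat q=3C_\mu B\rho$.

**Part (a).** If $N_F\le n$, then $\Gamma+\sqrt{N\Gamma}\le C(N_F+d_H)$. If $N_F>n$, use $|\rho|\le1$. In both cases $\mathbb E\rho^2\le C\iota(N_F+d_H)/n$. Now apply (1) and Assumption 2.

**Part (b).** Whenever Lemma 1 applies with $p=N_{\min}+1$ and $N=N_{\max}$, it gives

$$
(\mathbb E|\rho|)^2\le C\iota\,d_\infty/n. \tag{4}
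$$

Indeed, $\Gamma\le C\sqrt{p\min\{n,N\}}$ if $N_{\min}\le n$, and otherwise $d_\infty\ge n$. When $N_F\le N_H$, identity (1) and Assumption 3 give $(1-\gamma)|\hat J-J|\le K\,\mathbb E|\mathcal T\hat q|$, which proves the claim.

Now let $N_F>N_H$. Comparing the parts that are linear in $q$ in (1) and Assumption 3,

$$
\mathbb E[w(H)\{q(F)-\gamma\mu q(F')\}]=(1-\gamma)\mathbb E_{\nu_F}q\quad\text{for all }q .
$$

So Lemma 1 applies to the weight estimator with $u^*=(w/K,1)$. Holding $\hat w$ fixed and using $\mathcal Tg=0$,

$$
\mathbb E[\hat w\mu R]-(1-\gamma)J
=\mathbb E[\hat w\{g(F)-\gamma\mu g(F')\}]-(1-\gamma)\mathbb E_{\nu_F}g
=3C_\mu K\,\mathbb E[\rho(X)g(X)].
$$

This is controlled by (4). Hoeffding's inequality at the $2^{N_H}$ vertices of $[-K,K]^{N_H}$ bounds the sampling error of $\hat w\mu R$ by $CC_\mu K\sqrt{N_H\iota/n}$. Finally, $N_H\le d_\infty$. ∎

### B.2 Properties of the skeleton

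**Window counts.** There are $O(L^2)$ nodes. Successive stays in the lock are separated by at least $M_F+M_H$ nodes, so a window meets at most one stay. Its nodes and actions are determined by its first and last nodes, one entry lane, one exit level and at most three actions. This gives $O(L^6)$ patterns and the stated bounds on $N_F,N_H$. The initial future lies in the source lane, so $\nu_F$ is a fixed point mass.

**Value.** Under $\pi^e$ the process cycles through the source lane and the lock with period $P\le2L$. If the source content has mean reward $\bar r$, then

$$
J=\frac{\bar r\,\gamma^{P-1}}{1-\gamma^P},\qquad |J|\ge\frac{|\bar r|}{32L(1-\gamma)}. \tag{5}
$$

**Covered states.** A passage lasts at most $3L$ steps and exits with probability at least $1/2$. The mean return time to the hub is thus $O(L)$. Each node of a lane selected with probability $\pi$ therefore has stationary probability at least $c\pi/L$.

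Every history determines the current node. A history that ends at a door, or leads to a source-lane node, determines the whole latent state. On these histories, $\mathcal Tq(H)=\mathcal T^Sq(S)$.

**Passages.** The law of the node-action process does not depend on the hidden parameters. Given this process, the passages are independent. We reveal in full every passage that meets the data. Such a passage starts in one of at most $4nL^2$ time slots.

Let $\ell_e$ be the number of *go* actions in passage $e$. Given that a passage starts in a slot, $\Pr(\ell_e\ge i)\le2^{-i}$. Put $\bar n=C_1nL^2$ for a large absolute integer $C_1$. By Markov's inequality, with probability at least $0.99$,

$$
\sum_e2^{\ell_e/2}\le\bar n. \tag{6}
$$

We choose $C_0$ so large that $2^{L/2}\ge\bar n^{10}$. Under (6), there are at most $\bar n$ passages, and all have $\ell_e<L/4$.

### B.3 Proof of Theorem 2(a) and (b)

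**First step: random codebooks.** A codebook with parameters $N$ and $0<t\le\bar n/N$ has $N$ ordinary words and a dummy word $\bot$. Each word $x$ has a rate and a label $a(x)$. Put $\varpi=\min\{1/2,\bar n/N\}$ if $N\ge L$, and $\varpi=0$ otherwise.

- The dummy has rate $4\bar n$ and label $0$.
- Each ordinary word is independently a *decoy* with probability $\varpi$. It then has rate $1$ and label $0$.
- Every other word has rate $t$ and an independent uniform label in $\{\pm1\}$.

Words are drawn with probability proportional to their rates. Call a codebook *good* if it has at least $N/4$ nonzero labels and at most $3\bar n$ decoys. For a good codebook, $s=\mathbb E\,a(x)^2$ satisfies

$$
\frac{Nt}{32\bar n}\le s\le\frac{Nt}{4\bar n}. \tag{7}
$$

Each level gets one entry lane, and the hub chooses uniformly among these lanes and the source. Each level also gets two independent codebooks:

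- an entry codebook with parameters $N_1=m^{M_H-1}-1$ and $t_1$;
- an exit codebook with parameters $N_2=m^{M_F-2}-1$ and $t_2=\bar n/N_2$.

All $2L$ codebooks are good with probability at least $1-2L(e^{-L/8}+e^{-\bar n})\ge0.99$. Put $s_0=N_1t_1/(32\bar n)$.

Fix $\alpha,\beta,b,v\in(0,1]$ and draw a uniform sign $\theta$. The content is a number $\sigma$. It equals $b$ after the source lane, and $\beta z\,a(x)$ after a door with entry word $x$. On exit, a word $x'$ is drawn and $y$ has mean $\alpha\sigma a(x')$. The reward has mean $\theta v\sigma$. Thus $\bar r=\theta vb$. The family consists of the instances with good codebooks.

**Second step: verify the assumptions.** Since $z$ is uniform under $\pi^e$, the latent value outside the lock is a function $V_0$ of the node. At level $j$ it is $V_0(j)+\theta v\gamma^{L-j}\sigma$. Define

$$
g(F)=V_0(\text{first node})+\sum_j\mathbf 1\{F\text{ starts with an exit at level }j\}\,\frac{2\theta v\gamma^{L-j}\,y\,a(x')}{\alpha s},
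$$

where $a$ and $s$ belong to that level's exit codebook. This is a future-dependent value function. By (7), Assumption 1 holds if

$$
v/\alpha\le B/128. \tag{8}
$$

Let $u=\mathcal T^Sq$ for any $q$. The content is read once, so $u(j,\sigma)=u_j+u_j'\sigma$ is affine in $\sigma$. The histories that determine the latent state give

$$
\mathbb E(\mathcal Tq)^2\ge\frac c{L^2}\Big\{\sum_{\text{source nodes}}u^2+\sum_j\big(u_j^2+\beta^2s_0u_j'^2\big)\Big\}. \tag{9}
$$

The policy $\pi^e$ visits only the source nodes and the states $(j,b)$. By Cauchy–Schwarz, Assumption 2 holds if

$$
K\ge CL\{1+b/(\beta\sqrt{s_0})\}. \tag{10}
$$

For Assumption 3, on histories leading to a source node, let $w$ be the ratio of its $d^e$-probability to its stationary probability. On histories ending at the door of level $j$, set

$$
w=\frac{d^e(j,b)}{\Pr(\text{door }j)}\Big(1+\frac{b\,z\,a(x)}{\beta s}\Big),
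$$

where $a$ and $s$ now belong to the entry codebook. Set $w=0$ elsewhere. The expectation of the parenthesis times $u_j+u_j'\beta z\,a(x)$ is $u_j+bu_j'$. Hence Assumption 3 holds if

$$
K\ge CL^2\{1+b/(\beta s_0)\}. \tag{11}
$$

**Third step: hide the sign.** For a codebook put $\chi=Nt^2\min\{1,t^2/\varpi\}$, reading $t^2/0$ as $\infty$. Let $\chi_1,\chi_2$ be its values for entry and exit codebooks.

**Lemma 2.** If $(\alpha\beta)^4\chi_1\chi_2\le c\,\bar n^2/L^2$, then no estimator recovers $\theta$ with probability above $0.6$.

*Proof.* For each codebook, draw independent Poisson counts $n_x$ with the given rates and arrange the resulting words in uniformly random order. Given its length, this list is an i.i.d. sample from the codebook. The passages may therefore read their words from the front of the lists, with fresh draws if a list runs out.

Reveal all counts, and reveal $|a(x)|$ whenever $n_x\ge4$. The labels remain independent and symmetric. Let $\kappa_x$ be the conditional probability that $a(x)\ne0$, and put

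$$
Q=\sum_xn_x(n_x-1)\kappa_x^2 .
$$

We claim that $\mathbb EQ\le6\chi$. The inequality $\kappa_x^2\le\kappa_x$ gives $\mathbb EQ\le Nt^2$. Suppose now that $t^2\le\varpi$. For $n_x=i\in\{2,3\}$, Bayes' rule gives $\kappa_x\le et^i/\varpi$ and $\Pr(n_x=i)\kappa_x\le t^i/i!$. These two counts contribute at most $2et^4/\varpi$ per word. Counts of at least four contribute at most $t^2\Pr(\mathrm{Poi}(t)\ge2)\le t^4/2$. This proves the claim.

With probability at least $0.97$, three events hold: inequality (6), every list has length at least $2\bar n$, and every codebook has $Q\le1200L\chi$. Condition on node-action paths and revealed quantities with these properties. Put $\Theta=(1200L)^2\chi_1\chi_2/\bar n^2$.

Form a bipartite multigraph. One side contains the source and the entry words of all levels. The other contains a sink and the exit words. Each passage is an edge from its entry to its exit, or to the sink if it earns a reward. The edge carries the observed sign or reward, multiplied by $z$ when there is a door.

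The likelihood of the edge observations has degree at most $n_x$ in $a(x)$. We may thus replace $a(x)$ by $\sqrt{\kappa_x}$ times a uniform spin. For $n_x\le3$ the moments through order three agree, and for $n_x\ge4$ the laws agree. Give the source spin $1$ and the sink spin $\theta$.

We use the following result [16, Proposition 3.2 and Theorem 6.1]. Let a finite graph carry independent uniform spins, and let each edge $e$ independently show a sign whose mean is $\delta_e$ times the product of its endpoint spins. Then the mean square of the posterior mean of a product of two spins is at most the probability that those vertices are connected when edges are kept independently with probabilities $\delta_e^2$. Parallel edges reduce to this case by subdivision. Fixing the source spin is harmless by global sign symmetry.

A simple path from source to sink has $2r+1$ edges, $r$ entry words and $r$ exit words. For $r\ge1$, it is kept with probability at most $(\alpha\beta)^{4(r-1)}\prod_x\kappa_x^2$, the product being over its words. Placing the source at level 1 and the sink at level $L+1$ shows that its passages satisfy $\sum\ell_e\ge L$. By (6), at most $2^{-L/2}\bar n^{2r+1}$ sequences of $2r+1$ passages have this property.

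For a sequence of distinct passages to form a simple path, $r$ disjoint pairs of entry-list positions and $r$ disjoint pairs of exit-list positions must hold repeated words. In one list, prescribed disjoint pairs hold prescribed distinct words with probability at most $\prod_xn_x(n_x-1)/\bar n^2$. This is because the list has length at least $2\bar n$ and at most $\bar n$ positions are used.

Summing over words and sequences, the connection probability averaged over the orderings is at most

$$
2^{-L/2}\bar n\Big\{1+\Theta\sum_{r\ge1}\big((\alpha\beta)^4\Theta\big)^{r-1}\Big\}.
$$

The hypothesis gives $(\alpha\beta)^4\Theta\le1/2$. Also $\chi_1,\chi_2\le\bar n^2$ and $2^{L/2}\ge\bar n^{10}$, so the display is below $10^{-4}$. The success probability is at most $0.03+\frac12+\frac12\sqrt{10^{-4}}<0.6$. ∎

An estimate with error below $|J|$ recovers $\theta$. So under the hypothesis of Lemma 2, some good instance has error at least $|J|$ with probability at least $0.39$. By (5), it remains to make $vb$ large.

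**Fourth step: parameters for (a).** Take $t_1=\bar n/N_1$ and $b=1$, so that $s_0=1/32$. Then

$$
\chi_i\le\frac{2\bar n^2}{N_i\max\{1,N_i/\bar n\}},\qquad i=1,2 .
$$

Lemma 2 therefore applies whenever $\alpha\beta\le(mL)^{-C}\sqrt{d_\infty/n}$. Set $\alpha=128v/B$ and $\beta=CL^2/K$. Both are at most one, and (8), (10) and (11) hold. The largest admissible $v\le1$ is at least $(mL)^{-C}\min\{1,BK\sqrt{d_\infty/n}\}$. This proves (a).

**Fifth step: parameters for (b).** If $N_1<L$, then $d_H\le(mL)^{1/4}d_\infty$ and part (a) suffices. Otherwise take $\alpha=\beta=v=1$ and

$$
t_1=\min\Big\{\frac{\bar n}{N_1},\ \Big(\frac{c\,\varpi N_2}{L^2N_1}\Big)^{1/4}\Big\},
$$

where $\varpi$ is the entry decoy probability. Then $\chi_1\le cN_2/L^2$ and $\chi_2\le\bar n^2/N_2$, so Lemma 2 applies. Moreover $s_0\ge(mL)^{-C}\min\{1,d_H/n\}$. Condition (8) holds, and $b=\min\{1,cK\sqrt{s_0}/L\}$ satisfies (10). This proves (b). ∎

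### B.4 Proof of Theorem 2(c)

Fix an integer $k\ge\max\{4,2/\eta\}$. Constants may now depend on $k$. Reserve two exit words $\bot$ and $\diamond$, leaving $N=m^{M_F-2}-2$ ordinary words. We may assume $N$ exceeds a large constant, since otherwise part (a) implies the claim. Define $h$ and $\epsilon$ by

$$
N=h^{1-2k(k-1)},\qquad \epsilon=h^k\ge N^{-1/k}.
$$

**First step: two priors on different hyperplanes.** There are three types $*,1,2$ of *tier* $0$. For each $i=1,\dots,k-1$, there are four types $(i,1),\dots,(i,4)$ of tier $i$. Put $p_\tau=(\epsilon/h)^{2i}$ for a type $\tau$ of tier $i$. For a nonnegative vector $\lambda$ indexed by types, define

$$
\ell_+(\lambda)=\lambda_*-\lambda_1+\sum_i\epsilon^{-i}(\lambda_{i,1}-\lambda_{i,2}),\qquad
\ell_-(\lambda)=\lambda_*-\lambda_2+\sum_i\epsilon^{-i}(\lambda_{i,3}-\lambda_{i,4}).
$$

Let $\mathrm{Poi}(\lambda)$ be the product Poisson law. For a signed measure $\nu$, let $\Pi\nu=\int\mathrm{Poi}(\lambda)\,d\nu$ and let $|\nu|$ be its total variation norm.

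**Lemma 3.** There are probability laws $\pi_\pm$, supported on $\{\ell_\pm=0\}$, such that:

1. $\|\Pi\pi_+-\Pi\pi_-\|_1\le Ch/N$.
2. $\mathbb E_{\pi_\pm}\lambda_\tau\le C\epsilon p_\tau$ for every type $\tau$.
3. $\pi_+$ gives mass at least $1/3$ to $\epsilon(e_*+e_1)$, and $\pi_-$ gives mass at least $1/3$ to $\epsilon e_1$.

*Proof.* We first record an expansion. For $\lambda,u\ge0$ with $0<\|u\|_1\le2\epsilon$,

$$
\mathrm{Poi}(\lambda+u)=\mathrm{Poi}(\lambda)+\partial_u\mathrm{Poi}(\lambda)+\Pi\nu+O(h^{2k^2+1}) \tag{12}
$$

in $\ell_1$. Here $|\nu|\le C(\epsilon/h)^2$, and $\nu$ is supported on the points $\lambda+jhu/\|u\|_1$ for $0\le j\le2k^2$.

To prove (12), let $f(t)=\mathrm{Poi}(\lambda+tu/\|u\|_1)$, whose $i$th derivative has $\ell_1$ norm at most $2^i$. Choose the masses $\nu_j$ to solve the Vandermonde system

$$
\sum_j\nu_jj^i=(\|u\|_1/h)^i\,\mathbf 1\{i\ge2\},\qquad 0\le i\le2k^2 .
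$$

Taylor's theorem applied to $f(\|u\|_1)$ and each $f(jh)$ gives (12). For $u=0$, take $\nu=0$.

Start with the sub-probability measures

$$
\pi_+=\tfrac13\big(\delta_{\epsilon(e_*+e_1)}+\delta_{\epsilon e_2}\big),\qquad
\pi_-=\tfrac13\big(\delta_{\epsilon e_1}+\delta_{\epsilon(e_*+e_2)}\big).
$$

We add mass in stages and maintain the following invariant. After stage $i$,

$$
\Pi(\pi_+-\pi_-)=\Pi D_i+O(h^{2k^2+1}),\qquad |D_i|\le C(\epsilon/h)^{2i+2}.
$$

The signed measure $D_i$ has finitely many atoms. Each has norm at most $Ch$ and vanishes in tiers above $i$.

For $i=0$, apply (12) at $\lambda=0$ to the four initial atoms. The constant and linear terms cancel.

At stage $i\ge1$, consider an atom $\lambda$ of $D_{i-1}$ with mass $-a<0$. Since $Ch\le1/2$, we have $|\ell_\pm(\lambda)|\le\epsilon^{1-i}/2$. The four coordinates of tier $i$ adjust $\ell_+$ and $\ell_-$ independently and in either direction. So there is $u\ge0$ supported on tier $i$ with

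$$
\|u\|_1\le\epsilon,\qquad \ell_+(\lambda+u)=0,\qquad \ell_-(\lambda+2u)=0 .
$$

Add $2a\delta_{\lambda+u}$ to $\pi_+$ and $a\delta_{\lambda+2u}$ to $\pi_-$. The atom's contribution to the discrepancy becomes

$$
-a\big(\delta_\lambda-2\delta_{\lambda+u}+\delta_{\lambda+2u}\big).
$$

The constant and linear terms of (12) cancel again, leaving a measure of norm at most $Ca(\epsilon/h)^2$. For atoms of positive mass, exchange the roles of $+$ and $-$. This establishes the invariant.

After stage $k-1$, the discrepancy is at most $C(\epsilon/h)^{2k}=Ch/N$. The added mass is $O((\epsilon/h)^2)<1/3$. Complete both measures to probability laws with mass at $0$. Their total masses differed by at most $Ch/N$, so property 1 holds. Property 3 holds by construction.

For property 2, let $\tau$ have tier $i$. Atoms introduced at stage $i$ have total mass at most $Cp_\tau$ and have $\lambda_\tau\le2\epsilon$. Later atoms have total mass at most $Cp_\tau(\epsilon/h)^2\le C\epsilon p_\tau$ and have $\lambda_\tau\le1$. Earlier atoms have $\lambda_\tau=0$. ∎

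**Second step: exit laws.** Draw a uniform sign $\theta$, and draw $\lambda(x)\sim\pi_\theta$ independently for each ordinary word. For a large constant $C'$, put $n_\tau=C'N\epsilon p_\tau$. Each $n_\tau$ is at least $h^{3-k}$, which is large.

Let $P_\tau$ be the law with weights $\lambda_\tau(x)$ on ordinary words and $n_\tau$ on $\bot$. Let $Z_\tau$ be its normalizer. Let $G$ be the set of words that drew the atom in property 3. By the Markov and Hoeffding inequalities, with probability at least $0.98$,

$$
n_\tau\le Z_\tau\le2n_\tau\ \text{ for all }\tau,\qquad |G|\ge N/4 .
$$

Call such a draw *good*. The family consists of the good draws.

Add a type $0$ with $P_0=\delta_\bot$ and $p_0=1$. The equations $\ell_\theta(\lambda(x))=0$ express $P_*$ on ordinary words as a combination of the other $P_\tau$. For a good draw, a coefficient of tier $i$ satisfies $|c_\tau|\le2\epsilon^{-i}p_\tau\le2$ and $c_\tau^2/p_\tau\le4h^{-2i}$. Choose $c_0$ so that the coefficients sum to one. The relation then also holds at $\bot$:

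$$
P_*=\sum_{\tau\ne*}c_\tau P_\tau,\qquad \sum_{\tau\ne*}c_\tau=1,\qquad \sum_{\tau\ne*}\frac{c_\tau^2}{p_\tau}\le\frac C{\epsilon^2}. \tag{13}
$$

Set $r_\tau=P_\tau(G)/(2P_1(G))$, and note that $P_1(G)\ge c$. Then $r_1=1/2$, and $r_\tau=0$ for $\tau\notin\{1,*\}$. Also $r_*\in[1/4,1]$ if $\theta=+$, and $r_*=0$ if $\theta=-$. By (13), $r_*=\sum_{\tau\ne*}c_\tau r_\tau$. For draws that are not good, set $r_1=1/2$ and all other $r_\tau=0$.

**Third step: the POMDP.** The content is now a type, fixed by the entry lane. Entry words and the sign $y$ are constant. Put $\zeta=\min\{1,cn_*/\bar n\}$. The hub uses these lanes:

- type $0$ at every level, each with probability $c/L$;
- type $*$ at levels $j\le L/2$, each with probability $c\zeta/L$;
- every other type $\tau$ at levels $j>L/2$, each with probability $c\zeta p_\tau/L$;
- the source lane, with the remaining probability, which is at least $1/2$.

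At levels above $L/2$, type $\tau$ exits with a word from $P_\tau$. At lower levels, type $*$ exits with $\diamond$ and type $0$ exits with $\bot$. The reward has mean $r_\tau$.

The source has a special content, *mix*. When read, it behaves as type $*$ with probability $\omega$ and as type $0$ otherwise. Thus $\bar r=\omega r_*$.

Outside the lock, the value is again a function $V_0$ of the node. Inside, it is $V_0(j)$ plus $\gamma^{L-j}$ times the content's mean reward. Let $g(F)$ be $V_0$ at the first node. If $F$ starts with an exit at level $j$ and word $x$, add

$$
2\gamma^{L-j}\Big(\frac{\mathbf 1\{x\in G\}}{2P_1(G)}+r_*\mathbf 1\{x=\diamond\}\Big).
$$

Then $\|g\|_\infty\le(1-\gamma)^{-1}+C\le B$, so Assumption 1 holds.

Let $u=\mathcal T^Sq$. At every level, $u(j,\mathrm{mix})=\omega u(j,*)+(1-\omega)u(j,0)$. For $j>L/2$, the quantity $u(j,\tau)$ is affine in $(P_\tau,r_\tau)$. Hence (13) and Cauchy–Schwarz give

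$$
u(j,*)^2\le C\epsilon^{-2}\sum_{\tau\ne*}p_\tau u(j,\tau)^2,\qquad j>L/2. \tag{14}
$$

The histories that determine the latent state give

$$
\mathbb E(\mathcal Tq)^2\ge\frac c{L^2}\Big\{\sum_{\text{source nodes}}u^2+\sum_ju(j,0)^2+\zeta\sum_{j\le L/2}u(j,*)^2+\zeta\sum_{j>L/2}\sum_{\tau\ne*}p_\tau u(j,\tau)^2\Big\}. \tag{15}
$$

Assumption 2 therefore holds with $\omega=\min\{1,cK\epsilon\sqrt\zeta/L\}$.

**Fourth step: indistinguishability.** For $\tau\ne0$, the expected number of passages entering with type $\tau$ is at most $\bar n\zeta p_\tau\le cn_\tau$. With probability at least $0.99$, each such number is at most $n_\tau/2$.

Under (6), all source passages exit in the lower half of the lock, and no passage of type $*$ reaches the reward. On these events, the data depend on $(\theta,\lambda)$ only through at most $n_\tau/2$ draws from each $P_\tau$, $\tau\ne0$.

Read these draws from randomly ordered lists with independent Poisson counts, using rates $\lambda_\tau(x)$ on ordinary words and $n_\tau$ on $\bot$. With probability at least $0.99$, all lists are long enough. Property 1 of Lemma 3, summed over the $N$ words, shows that the laws of the counts under the two signs differ by at most $Ch$ in total variation. The two laws of the data thus differ by at most $0.1$. Every test of $\theta$ errs with probability at least $0.45$.

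For good draws, $J=0$ if $\theta=-$, and (5) gives $J\ge\omega/(128L(1-\gamma))$ if $\theta=+$. So on some good instance, the error is at least half this gap with probability at least $0.43$. Finally,

$$
\omega\ge c\,\epsilon^{3/2}L^{-2}\min\{1,K\sqrt{N/n}\},\qquad \epsilon^{3/2}\ge N^{-\eta}.
$$

This proves (c). ∎

### B.5 Proof of Remark 3

Consider the functions of $F$ that depend only on its first node and, if $F$ starts with an exit, on that fact, the exit word and $y$. This class contains $g$. For $q$ in it, $u=\mathcal T^Sq$ depends only on the node outside the lock; at a door this follows by averaging over $z$. States outside the lock therefore contribute equally to $\mathbb E(\mathcal T^Sq)^2$ and $\mathbb E(\mathcal Tq)^2$.

In B.3, inequality (7) bounds the lock's contribution to $\mathbb E(\mathcal T^Sq)^2$ by

$$
2\sum_j\{u_j^2+(8\beta^2s_0+b^2)u_j'^2\}.
$$

Together with (9) and (10), this gives $\mathrm{IV}_1=O(K)$.

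In B.4, each state $(j,\tau)$ with type $\tau\ne0$ has stationary probability at most $\zeta p_\tau$. Inequalities (14) and (15) and the choice of $\omega$ give $\mathrm{IV}_1=O(K/\epsilon)$.

In both cases $\mathrm{Dr}\le K$, because $\mathbb E(\mathcal Tq)^2\le\mathbb E(\mathcal T^Sq)^2$ by Jensen's inequality. ∎
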